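\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DF}{\Delta_{\mathrm F}}
\newcommand{\DW}{\Delta_{\mathrm W}}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\sW}{\mathsf W}
\newcommand{\ED}{(\mathcal{ED})}
\newcommand{\EDone}{(\mathcal{ED}_1)}
\newcommand{\Lr}{(\mathcal L\mathtt r)}
\newcommand{\Hs}[1]{(\mathcal H_{#1})}

\title{Sharp critical dimensions in profile semiparametric estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

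\begin{document}
\maketitle

\begin{abstract}
This paper sharpens the results of Andresen and Spokoiny and of Andresen on profile M-estimators. For $n$ i.i.d.\ observations we find the exact worst-case order of the errors in the Fisher and Wilks expansions, for every target dimension $p$, every full dimension $d\le cn$ and every degree of smoothness from zero to four. Under the smoothness condition of Andresen and Spokoiny, the Wilks expansion holds uniformly if and only if $(d^2+dp^2)/n\to0$. Their bound requires $pd^2/n\to0$, and we show that this cannot be relaxed without the i.i.d.\ structure. For a correctly specified likelihood with Lipschitz score, the critical ratio of both expansions is $d^2/n$ for all $p$, and no smoothness assumption on the expected log-likelihood is needed.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F10. Secondary 62F12, 62F25, 62H12.

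\section{Introduction}

We study how fast the dimension may grow in profile M-estimation. Let $\LL$ be a random contrast on $\Upsilon\subset\R^d$, and split its argument as $v=(\theta,\eta)\in\R^p\times\R^{d-p}$ with $1\le p\le d$. The profile contrast, the profile estimator and the target are
\[
\breve L(\theta)=\max_{\eta}\LL(\theta,\eta),\qquad
\tilde\theta\in\operatorname*{argmax}_\theta\breve L(\theta),\qquad
v^*=(\theta^*,\eta^*)=\operatorname*{argmax}_v\E\LL(v).
\]
Let $\breve D^2$ be the efficient information and $\breve\xi$ the standardized efficient score, both recalled below. The errors of the Fisher and Wilks expansions are
\[
\DF=\bigl|\breve D(\tilde\theta-\theta^*)-\breve\xi\bigr|,\qquad
\DW=2\bigl\{\breve L(\tilde\theta)-\breve L(\theta^*)\bigr\}-|\breve\xi|^2 .
\]
For regular contrasts with sample size $n$, the main theorem of Andresen and Spokoiny \cite{AS} gives, at any fixed confidence level,
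\begin{equation}\label{eq:AS}
\DF\lesssim\eps,\qquad |\DW|\lesssim\sqrt p\,\eps+\eps^2,\qquad \eps:=d/\sqrt n .
\end{equation}
They also show by an example that the ratio $d^2/n$ is critical. Andresen \cite{A} adds two examples. In the first, $p=1$, only the values of $\E\LL$ are close to a quadratic, and the Fisher expansion needs $d^3/n\to0$. In the second, $p=d/2$, the Hessian of $\E\LL$ is controlled, and the Wilks expansion needs $d^3/n\to0$. Neither contrast is a log-likelihood. This leaves three questions.
\begin{enumerate}
\item What are the critical dimensions for other degrees of smoothness and other $p$?
\item Is the factor $\sqrt p$ in \eqref{eq:AS} necessary when $1\ll p\ll d$?
\item Does the gap between Wilks and Fisher occur for a true likelihood?
\end{enumerate}
Theorem~\ref{thm:main} answers the first question for i.i.d.\ samples, with matching upper and lower bounds. It also shows that $\sqrt p\,\eps$ can then be replaced by $\eps+p\sqrt{d/n}$. For instance, if $p\asymp\sqrt d$, the required sample size drops from $d^{5/2}$ to $d^2$. For general contrasts the factor $\sqrt p$ is necessary for every $p$ (Theorem~\ref{thm:dep}). Under the same conditions on the stochastic component, the answer to the third question is no (Theorem~\ref{thm:lik}).

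The closest later result is that of Spokoiny \cite{S24}, for concave contrasts whose stochastic component is linear in the parameter. Under third order smoothness he obtains errors of order $d/\sqrt n$ and $d^{3/2}/\sqrt n$ for the full parameter. Under fourth order smoothness he obtains more accurate expansions that contain a cubic correction. We assume neither concavity nor stochastic linearity, and we study the uncorrected profile expansions.

As in \cite{AS,A}, the Wilks result means that $\DW$ is small. For growing $p$ this demands more than closeness of the two distribution functions. The distributional question is studied in \cite{AR} under conditions on third derivatives, and in \cite{Po,He,CPZ,NSSU} for particular families, where larger dimensions can be admissible. We do not claim to improve those results.

\section{The setting of \cite{AS} and the sharp bounds}

Write the information matrix in blocks as
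$\mathcal D^2=\left(\begin{smallmatrix}D^2&A\\A^\top&H^2\end{smallmatrix}\right)$.
Then $\breve D^2=D^2-AH^{-2}A^\top$ and $\breve\xi=\breve D^{-1}(\nabla_\theta-AH^{-2}\nabla_\eta)\LL(v^*)$. The change of variables
\[
v\mapsto n^{-1/2}\bigl(\breve D(\theta-\theta^*),\ H(\eta-\eta^*)+H^{-1}A^\top(\theta-\theta^*)\bigr)
\]
preserves $\DF$ and $\DW$. We may therefore assume that $v^*=0$ and $\mathcal D^2=nI$. We take $\Upsilon$ to be the closed unit ball. Vectors carry the Euclidean norm $|\cdot|$, and matrices and tensors carry the operator norm $\|\cdot\|$. For a random variable $V$, $\|V\|_k$ is the $L_k$ norm and $\|V\|_\psi=\inf\{t>0:\E e^{|V|/t}\le2\}$.

Let $Y,Y_1,\dots,Y_n$ be i.i.d.\ and $\LL(v)=\sum_i\ell(Y_i,v)$, where $\ell(y,\cdot)$ is continuous and $\ell(y,0)=0$. Put
\[
\zeta(y,v)=\ell(y,v)-\E\ell(Y,v),\qquad g(v)=\E\ell(Y,v)+|v|^2/2 .
\]
We assume that $\zeta(y,\cdot)$ is continuously differentiable, and set $S=\nabla\zeta(Y,0)$ and $\Sigma=\operatorname{Cov}S$. Fix $\nu\ge4$. The following conditions are required for all unit vectors $\gamma$ and all $v,v'\in\Upsilon$.
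\begin{description}
\item[$\ED$] $0<\Sigma\le\nu^2I$, and $U=\Sigma^{-1/2}S$ satisfies $\|\gamma^\top U\|_\psi\le\nu$.
\item[$\EDone$] $\|\gamma^\top\{\nabla\zeta(Y,v)-\nabla\zeta(Y,v')\}\|_\psi\le\nu|v-v'|$.
\item[$\Lr$] $\E\ell(Y,v)\le-|v|^2/\nu$.
\end{description}

\begin{remark}
These are the single-observation forms of the conditions with the same names in \cite{AS,A}. They give the value $\omega\asymp n^{-1/2}$ that leads to \eqref{eq:AS}. For a larger parameter set, our upper bounds hold on the event that the constrained and unconstrained maximizers lie in the unit ball. In \cite{AS} this event is controlled by the global conditions.
\end{remark}

\subsection{Critical smoothness}

We measure smoothness by a number $s\in[0,4]$.
\begin{description}
\item[$\Hs s$] $|g(v)|\le\nu|v|^3$. If $s=k+\beta>0$ with an integer $k$ and $0<\beta\le1$, then $g\in C^k$ and
\[
\|\nabla^kg(v)-\nabla^kg(v')\|\le\nu\rho^{(3-s)_+}|v-v'|^\beta,\qquad |v|,|v'|\le\rho\le1 .
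\]
If $s>3$, then also $\zeta(y,\cdot)\in C^2$, and for all unit vectors $\gamma,\gamma'$
\[
\|\gamma^\top\{\nabla^2\zeta(Y,v)-\nabla^2\zeta(Y,0)\}\gamma'\|_2\le\nu|v|^{s-3}.
\]
\end{description}

\begin{remark}
With $\delta(\mathtt r)\asymp\mathtt r/\sqrt n$, condition $(\LL_0)'$ of \cite{A}, which comes from \cite{S12}, corresponds to $s=0$. The Hessian condition $(\LL_0)$ of \cite{AS} corresponds to $s=2$. The case $s=3$ means that the Hessian of $g$ is Lipschitz.
\end{remark}

Let $\mathcal M_s$ be the class of i.i.d.\ models that satisfy $\ED$, $\EDone$, $\Lr$ and $\Hs s$. With $\sigma=\min(s,1)$, define
\[
\sF_s=\Bigl(\frac{d^{3-\sigma}}n\Bigr)^{1/(4-2\sigma)},\qquad
\sG_s=\begin{cases}
(d^{3-s}p^s/n)^{1/2},&0\le s\le2,\\
p\,(d/n)^{1/2},&2\le s\le3,\\
p\,(d/n)^{(s-2)/2},&3\le s\le4,
\end{cases}
\]
and $\sW_s=\eps+\sF_s^2+\sG_s$. Note that $\sF_s=\eps$ for $s\ge1$.

\begin{theorem}\label{thm:main}
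For $s\in[0,4]$ and $\alpha\in(0,1)$ there are $c,C>0$, depending only on $s,\alpha,\nu$, such that the following holds whenever $1\le p\le d\le cn$.
\begin{enumerate}
\item[(a)] In every model of $\mathcal M_s$, with probability at least $1-\alpha$,
\[
\DF\le C\,\sF_s,\qquad |\DW|\le C\,\sW_s .
\]
\item[(b)] There is a model in $\mathcal M_s$ with $\PP(\DF\ge c\,\sF_s)\ge1-\alpha$, and one with $\PP(|\DW|\ge c\,\sW_s)\ge1-\alpha$. In both, the observations are standard normal and the contrast is infinitely differentiable and strongly concave.
\end{enumerate}
\end{theorem}

Say that an expansion holds uniformly over a class if its error tends to zero in probability, uniformly over that class. The critical dimensions follow at once.

\begin{corollary}\label{cor}
Let $p$ and $d$ depend on $n$, with $d/n\to0$. Each expansion holds uniformly over $\mathcal M_s$ if and only if its entry in the following table is $o(n)$.
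\[
\begin{array}{l|cccc}
&0\le s\le1&1\le s\le2&2\le s\le3&3\le s\le4\\\hline
\text{Fisher}&d^{3-s}&d^2&d^2&d^2\\
\text{Wilks}&d^{3-s}p^s&d^2+d^{3-s}p^s&d^2+dp^2&d^2+dp^{2/(s-2)}
\end{array}
\]
\end{corollary}

\begin{remark}
The two examples of \cite{A} correspond to the Fisher entry at $s=0$, $p=1$ and the Wilks entry at $s=2$, $p=d/2$. The upper bounds for $s=0$ and the Fisher bound for $s\ge1$ are essentially those of \cite{S12,AS}. Indeed, it is remarked in \cite{AS} that a bound on the gradient of $\E\LL$ suffices for their proof. The table shows that $s=1$ is the exact threshold for the ratio $d^2/n$ in the Fisher expansion. For $p\asymp d$, the critical dimension of the Wilks expansion is $n^{1/3}$ for all $s\le3$, and $n^{(s-2)/s}$ for $3\le s\le4$.
\end{remark}

\begin{remark}
Our bounds are stated at a fixed confidence level. Unlike \cite{AS}, we do not obtain exponential tails.
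\end{remark}

\subsection{Difference between Wilks and Fisher}

Let $\mathcal M_{\rm lik}$ be the class of correctly specified i.i.d.\ models that satisfy $\ED$, $\EDone$ and $\Lr$. Here $\ell(\cdot,v)=\log(dP_v/dP_0)$ for equivalent probability measures $P_v$, and $Y\sim P_0$. The matrix $\mathcal D^2$ is the Fisher information, so that $\Sigma=I$. No condition $\Hs s$ is imposed, and $\ell(y,\cdot)$ need not be twice differentiable.

\begin{theorem}\label{thm:lik}
For $\alpha\in(0,1)$ there are $c,C>0$, depending only on $\alpha,\nu$, such that the following holds whenever $1\le p\le d\le cn$. In every model of $\mathcal M_{\rm lik}$, with probability at least $1-\alpha$,
\[
\DF\le C\eps,\qquad|\DW|\le C(\eps+\eps^2).
\]
There is a model in $\mathcal M_{\rm lik}$ with $\PP(\DF\ge c\eps)\ge1-\alpha$, and one with $\PP(|\DW|\ge c(\eps+\eps^2))\ge1-\alpha$.
\end{theorem}

The next theorem shows that the conditions of \cite{AS} alone do not permit any improvement of the Wilks bound in \eqref{eq:AS}.

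\begin{theorem}\label{thm:dep}
There are absolute constants $c,C>0$ such that, for $32\le d\le cn$ and $1\le p\le d$, some contrast
\[
\LL(v)=n\{X^\top v-|v|^2/2+g(v)\}
\]
has the following properties. The vector $\xi=\sqrt nX$ is centered, has identity covariance, and satisfies $\log\E e^{u^\top\xi}\le C|u|^2$ for all $u\in\R^d$. The function $g$ is smooth and satisfies $\Hs3$ with $\nu=4$ and $\|\nabla^2g\|\le1/12$. Almost surely,
\[
\DW\ge c(\sqrt p\,\eps+\eps^2).
\]
\end{theorem}

This contrast has a linear stochastic component. It meets the conditions of \cite{AS} with $\mathcal D^2=\mathcal V^2=nI$, $\delta(\mathtt r)=4\mathtt r/\sqrt n$ and $\mathtt b=1/4$. Thus, at the smoothness assumed in \cite{AS}, the critical ratio for the Wilks expansion is $pd^2/n$ for general contrasts, $(d^2+dp^2)/n$ for i.i.d.\ contrasts, and $d^2/n$ for i.i.d.\ likelihoods.

\subsection{An expansion of the excess}

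Throughout this subsection we assume $\ED$, $\EDone$ and $\Lr$. Constants $C$ depend only on $\nu$ and $s$. We write $V=\OP(b)$ if for every $\alpha>0$ there are $c',C'$, depending only on $\alpha,\nu,s$, such that $\PP(|V|>C'b)\le\alpha$ whenever $d\le c'n$. Put
\[
\delta=\sqrt{d/n},\qquad\lambda=\sqrt{p/n},\qquad
\tau=\frac{\delta^2}{\sqrt n}+\delta^4=\frac{\eps+\eps^2}n,\qquad
h_t=\delta^{(3-t)/(2-t)}\quad(0\le t<2).
\]
Thus $\sF_s=\sqrt n\,h_\sigma$ and $h_\sigma\ge\delta^2$. A vector that is $\OP(\delta)$ lies in any fixed ball around zero with probability close to one, and we restrict to such events without further comment.

Let $\Pi$ be the projection onto the first $p$ coordinates and $Q=I-\Pi$. The letter $P$ stands for either $I$ or $Q$. Let $S_i,U_i$ be the values of $S,U$ at $Y_i$, and define
\[
X=\frac1n\sum_iS_i,\quad\bar U=\frac1n\sum_iU_i,\quad
r(Y,v)=\zeta(Y,v)-S^\top v,\quad\bar r(v)=\frac1n\sum_ir(Y_i,v).
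\]
Then $\breve\xi=\sqrt n\,\Pi X$ and
\begin{equation}\label{eq:dec}
\LL(v)/n=X^\top v-|v|^2/2+R(v),\qquad R=g+\bar r .
\end{equation}
By $\EDone$, the map $v\mapsto\zeta(Y,v)$ is differentiable in $L_2$. This justifies the differentiations under the expectation below, and shows that $\nabla\zeta(Y,v)$ is centered. Coordinatewise moment bounds give $\E|S|^6\le Cd^3$, $\E|\Pi X|^2\le C\lambda^2$ and $\E|X|^4+\E|\bar U|^4\le C\delta^4$. The last bound persists when summands are omitted.

We shall also use the regression coefficient of $r$ on $U$,
\[
a(v)=\E\{U\,r(Y,v)\}\in\R^d .
\]
By $\EDone$ and the Cauchy--Schwarz inequality, $a$ and its Jacobian satisfy
\begin{equation}\label{eq:a}
a(0)=0,\qquad\nabla a(0)=0,\qquad\|\nabla a(v)-\nabla a(v')\|\le C|v-v'| .
\end{equation}

The first lemma is a standard chaining bound of the kind used in \cite{S12,AS}.

\begin{lemma}\label{lem:chain}
Let $f(Y,\cdot)$ be a centered continuous $\R^d$-valued field on the ball $\{|v-v_0|\le\rho\}\subset\R^d$, with $\|\gamma^\top\{f(Y,v)-f(Y,v')\}\|_\psi\le C|\gamma||v-v'|$. Then for $m\ge1$
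\[
\Bigl\|\sup_{|v-v_0|\le\rho}\Bigl|\frac1m\sum_{i\le m}\{f(Y_i,v)-f(Y_i,v_0)\}\Bigr|\Bigr\|_2\le C\rho\bigl(\sqrt{d/m}+d/m\bigr).
\]
\end{lemma}

\begin{proof}
Index the summands $\gamma^\top\{f(Y_i,v_0+\rho u)-f(Y_i,v_0)\}$ by $(u,\gamma)$ in the product of two unit balls. Their increments have $\psi$-norm at most $C\rho(|u-u'|+|\gamma-\gamma'|)$. Chain from the origin along $2^{-j}$-nets of cardinality at most $e^{Cjd}$. By Bernstein's inequality and a union bound, the largest increment of the average at level $j$ has $L_2$ norm at most $C\rho2^{-j}(\sqrt{jd/m}+jd/m)$. Sum over $j\ge1$.
\end{proof}

Next we replace the two maximizers by $X$ and $QX$.

\begin{lemma}\label{lem:red}
Suppose that for some $\sigma\in[0,1]$
\begin{equation}\label{eq:hold}
|g(v)-g(v')|\le C\bigl(\rho^{3-\sigma}|v-v'|^\sigma+\rho^4\bigr),\qquad|v|,|v'|\le\rho\le1/C .
\end{equation}
Then $\DF=\OP(\sqrt n\,h_\sigma)$ and $\DW/(2n)=R(X)-R(QX)+\OP(h_\sigma^2)$.
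\end{lemma}

\begin{proof}
Let $\tilde v_P$ be any maximizer of $\LL$ on $\Upsilon\cap\operatorname{ran}P$. Put
\[
\Lambda=\sum_{j\ge0:\ 2^{-j}\ge\delta}2^j\sup_{|v|\le2^{-j}}|\nabla\bar r(v)| .
\]
Since $\nabla r(Y,0)=0$, Lemma~\ref{lem:chain} gives $\E\Lambda\le C\delta\log(e/\delta)$. For small $\delta$ we may therefore assume $\Lambda\le1/(4\nu)$. For $|v|\ge\delta$ we have $|\bar r(v)|\le2\Lambda|v|^2$, so $\Lr$ yields $\LL(v)/n\le|X||v|-|v|^2/(2\nu)$. As $\LL(\tilde v_P)\ge0$, it follows that $|\tilde v_P|\le\max(\delta,2\nu|X|)=\OP(\delta)$.

Completing the square in \eqref{eq:dec} gives
\begin{equation}\label{eq:M}
\DW=2n(M_I-M_Q),\qquad M_P=\max_{v\in\Upsilon\cap\operatorname{ran}P}\bigl\{R(v)-|v-PX|^2/2\bigr\}.
\end{equation}
On a ball of radius $\OP(\delta)$ around zero, $\sup|\nabla\bar r|=\OP(\delta^2)$ by Lemma~\ref{lem:chain}. Hence $t=|\tilde v_P-PX|$ satisfies
\[
t^2/2\le R(\tilde v_P)-R(PX)\le\OP(1)\bigl(h_\sigma^{2-\sigma}t^\sigma+\delta^4+\delta^2t\bigr).
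\]
Since $\delta^2\le h_\sigma$, this forces $t=\OP(h_\sigma)$. The same inequality then gives $0\le M_P-R(PX)=\OP(h_\sigma^2)$.
\end{proof}

The uniform bound used above gives only $n\bar r(PX)=\OP(d^{3/2}/\sqrt n)$. The next lemma shows that the part of $\bar r$ uncorrelated with the score is much smaller, even though the point $PX$ depends on the same data.

\begin{lemma}\label{lem:loo}
$\bar r(PX)=\bar U^\top a(PX)+\OP(\tau)$.
\end{lemma}

\begin{proof}
Take a smooth function $\chi$ that equals one on $[0,1/2]$ and zero on $[3/4,\infty)$. Put
\[
f(Y,v)=\chi(|v|)\{r(Y,v)-U^\top a(v)\},\qquad v\in\R^d .
\]
Both $f$ and $\nabla f$ vanish at $v=0$. By $\ED$, $\EDone$ and \eqref{eq:a},
\begin{equation}\label{eq:f}
\|\gamma^\top\{\nabla f(Y,v)-\nabla f(Y,v')\}\|_\psi\le C|\gamma||v-v'|,\qquad v,v'\in\R^d .
\end{equation}
Moreover $\E f(Y,v)=0$ and $\E\{Sf(Y,v)\}=0$ for all $v$, and so $\E\{S\,\nabla f(Y,v)^\top\}=0$. It suffices to prove that $\sum_if(Y_i,PX)=\OP(\eps+\eps^2)$.

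Let $x_i=P(X-S_i/n)$, which is independent of $Y_i$. Define $T_i$ by
\[
f(Y_i,PX)=f(Y_i,x_i)+f_1(Y_i,x_i)+T_i,\qquad f_1(Y,x)=(PS)^\top\nabla f(Y,x)/n .
\]

\emph{1. The remainders.} Let $\rho_j=2^j\sqrt d/n$. Let $A_0=\{|S_i|/n\le\rho_0\}$ and $A_j=\{\rho_{j-1}<|S_i|/n\le\rho_j\}$ for $j\ge1$. Then $\PP(A_j)\le C2^{-6j}$, and on $A_j$
\[
|T_i|\le\rho_j\sup_{|u|\le\rho_j}|\nabla f(Y_i,x_i+u)-\nabla f(Y_i,x_i)| .
\]
Condition on $x_i$ and apply Lemma~\ref{lem:chain} with $m=1$. The Cauchy--Schwarz inequality gives
\[
\E|T_i|\le C\sum_{j\ge0}\rho_j^2\,d\,2^{-3j}\le Cd^2/n^2 .
\]
Hence $\sum_iT_i=\OP(\eps^2)$.

\emph{2. The two sums.} We use the second moment argument for stable statistics, as in \cite{RW,FV}. Let $\phi$ satisfy $\E\phi(Y,x)=0$ for every $x$, and put $x_{12}=P(X-S_1/n-S_2/n)$. Each $\phi(Y_i,x_i)$ has mean zero given the other observations. For $i=1,2$ the same holds for $\phi(Y_i,x_{12})$, which in addition does not depend on $Y_{3-i}$. Therefore
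\[
\E\,\phi(Y_1,x_1)\phi(Y_2,x_2)=\E\prod_{i=1}^2\{\phi(Y_i,x_i)-\phi(Y_i,x_{12})\},
\]
and by symmetry
\begin{equation}\label{eq:stab}
\E\Bigl\{\sum_i\phi(Y_i,x_i)\Bigr\}^2\le n\,\E\phi(Y_1,x_1)^2+n^2\,\E\{\phi(Y_1,x_1)-\phi(Y_1,x_{12})\}^2 .
\end{equation}
This applies to $f$. It also applies to $f_1$, because $\E\{S\,\nabla f^\top\}=0$. For fixed $x,x'$, \eqref{eq:f} implies
\begin{align*}
\|f(Y,x)-f(Y,x')\|_2&\le C(|x|+|x'|)|x-x'|,\\
\|f_1(Y,x)-f_1(Y,x')\|_2&\le n^{-1}\bigl\||S|\bigr\|_4\,\bigl\||\nabla f(Y,x)-\nabla f(Y,x')|\bigr\|_4\le C\delta^2|x-x'| .
\end{align*}
Both functions vanish at $x=0$, and $\||x_1-x_{12}|\|_4\le C\sqrt d/n$. The right side of \eqref{eq:stab} is thus at most $C(n\delta^4+d\delta^2)$ for $f$, and at most $C(n\delta^6+d\delta^4)$ for $f_1$. Both are at most $C\eps^2$.
\end{proof}

Under \eqref{eq:hold}, Lemmas~\ref{lem:red} and \ref{lem:loo} give the expansion
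\begin{equation}\label{eq:master}
\frac{\DW}{2n}=g(X)-g(QX)+\bar U^\top\{a(X)-a(QX)\}+\OP(\tau+h_\sigma^2).
\end{equation}
Its leading term depends on the data only through $\bar U$, which we now couple with a normal vector. We use Theorem~1 of Bonis \cite{Bo}: for i.i.d.\ centered $U_i\in\R^d$ with identity covariance and finite fourth moment, the quadratic Wasserstein distance between $n^{-1/2}\sum_iU_i$ and $\mathcal N(0,I)$ is at most
\[
14\,d^{1/4}\,\bigl\|\E(U_1U_1^\top|U_1|^2)\bigr\|_{\rm HS}^{1/2}\big/\sqrt n .
\]
Under $\ED$ this matrix has operator norm at most $Cd$, and hence Hilbert--Schmidt norm at most $Cd^{3/2}$. On an enlarged probability space there is therefore a vector $N\sim\mathcal N(0,I/n)$ such that, with $Z=\Sigma^{1/2}N$,
\begin{equation}\label{eq:coup}
|\bar U-N|+|X-Z|=\OP(\delta^2).
\end{equation}

\begin{lemma}\label{lem:gauss}
In (i) and (ii), let $b$ be continuously differentiable with $\nabla b(0)=0$, and let the stated bound hold for all $|v|,|v'|\le\rho\le1$.
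\begin{enumerate}
\item[(i)] If $b$ is real valued and $|\nabla b(v)-\nabla b(v')|\le C\rho^\mu|v-v'|^\beta$ with $0<\beta\le1$ and $\mu+\beta\ge2$, then
$b(X)-b(QX)=\OP(\tau+\delta^\mu\lambda^{1+\beta})$.
\item[(ii)] If $b$ is $\R^d$-valued and $\|\nabla b(v)-\nabla b(v')\|\le C\rho^{\mu-1}|v-v'|$ with $\mu\ge1$, then
$\bar U^\top\{b(X)-b(QX)\}=\OP(\tau+\delta^\mu\lambda^2)$.
\item[(iii)] If $T$ is a homogeneous cubic polynomial with $|T(u)|\le C|u|^3$, then $T(\bar U)=\OP(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the orthogonal projection onto the row space of $\Pi\Sigma^{1/2}$, which has dimension $p$. Put $N'=(I-E)N$ and $Z'=\Sigma^{1/2}N'$. Then $QZ'=Z'$, and $\Pi Z=\Pi\Sigma^{1/2}EN$ is independent of $N'$. With $\bar\lambda=\lambda+\delta^2$, \eqref{eq:coup} gives
\[
|\bar U-N'|=\OP(\bar\lambda),\qquad|QX-Z'|\le|X-Z'|=\OP(\bar\lambda).
\]
So the whole segment from $QX$ to $X$ lies within $\OP(\bar\lambda)$ of $Z'$. Integrate $\nabla b$ along it. In case (i),
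\[
b(X)-b(QX)=\nabla b(Z')^\top\Pi X+\OP(\delta^\mu\bar\lambda^{1+\beta}).
\]
In case (ii) set $\beta=1$. Since $\|\nabla b(Z')\|=\OP(\delta^\mu)$, we may also replace $\bar U$ by $N'$, and obtain
\[
\bar U^\top\{b(X)-b(QX)\}=N'^\top\nabla b(Z')\,\Pi X+\OP(\delta^\mu\bar\lambda^{2}).
\]
In both cases the error is $\OP(\delta^\mu\lambda^{1+\beta}+\delta^4)$. The leading term has the form $w^\top\Pi X$, where $w$ is a function of $N'$ and $|w|=\OP(\delta^2)$. By \eqref{eq:coup} it equals $w^\top\Pi Z+\OP(\delta^4)$. Given $N'$, the variable $w^\top\Pi Z$ is centered normal with variance at most $\nu^2|w|^2/n$, so it is $\OP(\delta^2/\sqrt n)$. This proves (i) and (ii).

For (iii) we use a known variance bound for Gaussian cubic forms, which plays the same role for the Laplace approximation in \cite{K}. By polarization, the symmetric tensor $(T_{ijk})$ of $T$ has operator norm at most $C$. Hence $\sum T_{ijk}^2\le Cd^2$ and $\sum_k(\sum_iT_{iik})^2\le Cd^2$. Wick's formula gives
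\[
\E T(N)^2=n^{-3}\Bigl\{6\sum_{i,j,k}T_{ijk}^2+9\sum_k\Bigl(\sum_iT_{iik}\Bigr)^2\Bigr\}\le C\delta^4/n .
\]
Finally, $|T(\bar U)-T(N)|\le C(|\bar U|+|N|)^2|\bar U-N|=\OP(\delta^4)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Since $|g(v)|\le\nu|v|^3$, those derivatives of $g$ of order at most two that are provided by $\Hs s$ vanish at zero. For $s>3$ the cubic Taylor term $g_3$ satisfies $|g_3(v)|\le\nu|v|^3$, so $\|\nabla^3g\|\le C$. Consequently $|\nabla g(v)|\le C|v|^2$ if $s>1$, and $\|\nabla^2g(v)\|\le C|v|$ if $s>2$. Thus \eqref{eq:hold} holds with $\sigma=\min(s,1)$ for every $s$. Lemma~\ref{lem:red} gives the bound on $\DF$.

We have $n(\tau+h_\sigma^2)\le\eps+2\sF_s^2$. It remains to show that the leading term of \eqref{eq:master} is $\OP(\tau+\sG_s/n)$.

\emph{1. The case $s\le3$.} By \eqref{eq:a} and Lemma~\ref{lem:gauss}(ii) with $\mu=1$, the term with $a$ is $\OP(\tau+\delta\lambda^2)$. Since $\lambda\le\delta$, we have $\delta\lambda^2\le\sG_s/n$. For the term with $g$, when $s\le1$, condition $\Hs s$ gives $\OP(\delta^{3-s}\lambda^s)$ directly. When $1<s\le2$, use Lemma~\ref{lem:gauss}(i) with $\mu=3-s$ and $\beta=s-1$. When $2<s\le3$, use it with $\mu=\beta=1$.

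\emph{2. The case $s>3$.} Put $a_2(v)=\frac12\E\{U\,v^\top\nabla^2\zeta(Y,0)v\}$. By $\EDone$ and Fatou's lemma, $|a_2(v)|\le C|v|^2$. By $\Hs s$, the function $g-g_3$ satisfies the hypothesis of Lemma~\ref{lem:gauss}(i) with $\mu=s-2$ and $\beta=1$. Integrating the bound on $\nabla^2\zeta$ along segments shows that $a-a_2$ satisfies that of (ii) with $\mu=s-2$. These two functions contribute $\OP(\tau+\delta^{s-2}\lambda^2)$. What remains is
\[
g_3(X)-g_3(QX)+\bar U^\top\{a_2(X)-a_2(QX)\}.
\]
As $X=\Sigma^{1/2}\bar U$, this is a cubic polynomial in $\bar U$ to which Lemma~\ref{lem:gauss}(iii) applies. \qed

\begin{remark}
The condition on $\nabla^2\zeta$ for $s>3$ cannot be dropped. Take $Y\sim\mathcal N(0,I)$ and $\ell(y,v)=(1+\kappa|v|)y^\top v-|v|^2/2$ with a small $\kappa>0$. Then $g=0$ and $a(v)=\kappa|v|v$. The leading term of \eqref{eq:master} is $\kappa(|X|^3-|QX|^3)\ge\kappa|X||\Pi X|^2$, which contributes the order $p\sqrt{d/n}$ to $\DW$.
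\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

As in \cite{AS,A}, we add a deterministic perturbation to a Gaussian log-likelihood:
\[
Y\sim\mathcal N(0,I_d),\qquad\ell(y,v)=y^\top v-|v|^2/2+g(v).
\]
Then $\ED$ and $\EDone$ hold, $r=0$, and $X\sim\mathcal N(0,I/n)$. The following deterministic lemma evaluates both errors.

\begin{lemma}\label{lem:det}
Let $\LL(v)=n\{X^\top v-|v|^2/2+g(v)\}$ with $|X|\le1/2$. Suppose that $g=0$ on $\{\theta=0\}$, that $\nabla g(0)=0$, and that $\|\nabla^2g\|\le1/12$ on $\Upsilon$. With $b=\nabla g(X)$,
\[
2g(X)+|b|^2/2\le\DW/n\le2g(X)+2|b|^2,\qquad\DF/\sqrt n\ge|\Pi b|-|b|/6 .
\]
\end{lemma}

\begin{proof}
In \eqref{eq:M} we have $M_Q=0$, so $\DW/n$ is the maximum of $2g(X+u)-|u|^2$ over $X+u\in\Upsilon$. Also $|b|\le|X|/12$ and
\[
|2g(X+u)-2g(X)-2b^\top u|\le|u|^2/12 .
\]
This gives the upper bound, and the choice $u=b$ gives the lower bound. Comparison with $u=0$ shows that the maximizer has $|u|\le3|b|$, so it is interior and $u=\nabla g(X+u)$. Then $|u-b|\le|u|/12$, whence $|u-b|\le|b|/6$.
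\end{proof}

From now on constants may depend on $\alpha$. Choose $K\ge2$ such that, for all $n,p,d$, the event
\[
\Omega_0=\bigl\{2\delta/K\le|X|\le K\delta/2,\ \ |\Pi X|\ge\lambda/K,\ \ 1/K\le\sqrt n|X_1|\le K\bigr\}
\]
has probability at least $1-\alpha/2$. This is possible because $\chi^2_k/k$ and its reciprocal are bounded in probability, uniformly in $k$. We work on $\Omega_0$ and assume $K\delta\le1$.

\subsubsection{Condition $\Hs s$}

We use two kinds of perturbation. The first is the cubic polynomial
\begin{equation}\label{eq:cubic}
g(v)=\kappa\,\theta_1|v|^2 .
\end{equation}
It has $\|\nabla^jg(v)\|\le C\kappa|v|^{3-j}$ for $j\le3$ and a constant third derivative. So it satisfies every $\Hs s$ when $\kappa>0$ is small.

For the second, let $\chi$ be smooth, equal to one on $[1/K,K]$ and to zero outside $[1/(2K),2K]$. With $q=\max(3,s)$ and a scale $0<h\le\delta$, put
\begin{equation}\label{eq:bump}
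g(v)=\kappa\,\delta^{q-s}h^s\,\chi(|v|/\delta)\,\varphi(\theta/h),
\end{equation}
where $\varphi$ is either $\varphi_1(x)=\sin x_1$ or $\varphi_2(x)=1-e^{-|x|^2}$. The derivatives of $\varphi_1$, $\varphi_2$ and $\chi(|\cdot|)$ are bounded in operator norm, uniformly in the dimension. Hence $\|\nabla^jg\|\le C\kappa\delta^{q-s}h^{s-j}$ for $j\le4$. For $s=k+\beta>0$ this gives
\[
\|\nabla^kg(v)-\nabla^kg(v')\|\le C\kappa\delta^{q-s}h^\beta\min(1,|v-v'|/h)\le C\kappa\delta^{q-s}|v-v'|^\beta .
\]
Also $|g|\le C\kappa\delta^3$. Since $g$ vanishes for $|v|\le\delta/(2K)$ and $q-s=(3-s)_+$, condition $\Hs s$ holds for small $\kappa$.

We only use scales for which $\delta^{q-s}h^{s-2}$ is bounded by a constant. For small $\kappa$, both kinds of perturbation then have $\|\nabla^2g\|\le1/12$. The contrast is strongly concave, $\Lr$ holds, and Lemma~\ref{lem:det} applies. We call such values $\kappa\le1$ admissible.

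\subsubsection{Fisher theorem}

For \eqref{eq:cubic} we have $b=\kappa(|X|^2e_1+2X_1X)$, and so
\begin{equation}\label{eq:b}
\kappa|X|^2\le b_1\le|b|\le3\kappa|X|^2 .
\end{equation}
Lemma~\ref{lem:det} gives $\DF\ge\kappa\sqrt n|X|^2/2\ge c\eps$. This settles $s\ge1$.

For $s<1$ take \eqref{eq:bump} with $\varphi_1$ and $h=h_s$, so that $\delta^{3-s}h^s=h^2$. Fix an admissible value $\kappa=\kappa_1$. Then
\begin{equation}\label{eq:sine}
g(X)=\kappa_1h^2\sin(X_1/h),\qquad b=\kappa_1h\cos(X_1/h)\,e_1 .
\end{equation}
A centered normal variable of any variance lies within distance $t\le\pi/4$ of $\pi/2+\pi\mathbb Z$ with probability at most $8t/\pi$. To see this, use the monotonicity of its density to compare the interval around $\pi/2+k\pi$ with $[k\pi,k\pi+\pi/4]$, for each $k\ge0$. Hence $|\cos(X_1/h)|\ge c$ with probability at least $1-\alpha/2$, and then $\DF\ge c\sqrt n\,h_s=c\,\sF_s$.

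\subsubsection{Wilks phenomenon}

It suffices to attain each of the three terms of $\sW_s$, since we can then choose the model that attains the largest one.

\emph{1. The terms $\eps$ and $\eps^2$.} For \eqref{eq:cubic}, Lemma~\ref{lem:det} and \eqref{eq:b} give
\[
\kappa^2|X|^4/2\le\DW/n-2\kappa X_1|X|^2\le18\kappa^2|X|^4 .
\]
On $\Omega_0$ we have $4\eps/K^3\le|X|^2/|X_1|\le K^3\eps/4$. Fix an admissible $\kappa_0$. If $\eps\ge2K^3/\kappa_0$, take $\kappa=\kappa_0$. Then $\kappa|X|^2\ge8|X_1|$ and $\DW\ge n\kappa^2|X|^4/4\ge c\eps^2$. Otherwise take $\kappa=\kappa_0/(9K^6)$. Then $18\kappa|X|^2\le|X_1|$ and $|\DW|\ge n\kappa|X_1||X|^2\ge c\eps$. In both cases $|\DW|\ge c(\eps+\eps^2)$. For $s\ge1$ this includes the term $\sF_s^2$.

\emph{2. The term $\sG_s$ for $s\ge2$.} Take \eqref{eq:bump} with $\varphi_2$ and $h=\delta$. Then
\[
\DW\ge2ng(X)\ge cn\delta^{q-2}\lambda^2=c\,\sG_s .
\]

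\emph{3. The remaining terms for $s<2$.} Put $B=16K/\kappa_1$ if $s<1$, and $B=1$ otherwise.

Suppose first that $h_s\le B\lambda$. Take \eqref{eq:bump} with $\varphi_2$ and $h=\lambda$. This scale is allowed, because $\delta^{3-s}\lambda^{s-2}=(h_s/\lambda)^{2-s}\le B^2$. We obtain $\DW\ge2ng(X)\ge cn\delta^{3-s}\lambda^s=c\,\sG_s$. For $s<1$ this also covers $\sF_s^2$, since $\sF_s^2=n\delta^{3-s}h_s^s\le B\,\sG_s$.

Suppose now that $h_s>B\lambda$. Then $\sG_s\le nh_s^2$. If $s\ge1$, then $h_s\le\delta^2$, so $\sG_s\le\eps^2$ and Step~1 suffices. If $s<1$, use the model of \eqref{eq:sine}. Since $|X_1|/h_s\le K\lambda/h_s\le\kappa_1/16$, Lemma~\ref{lem:det} gives
\[
\DW\ge n\kappa_1^2h_s^2\bigl(-\tfrac18+\tfrac14\bigr)\ge c(\sF_s^2+\sG_s).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lik}}

\subsubsection{Upper bounds}

As in the derivation of Bartlett's identities, we start from $\E e^{\ell(Y,v)}=1$. It gives
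\[
g(v)=|v|^2/2-\log\E e^{\zeta(Y,v)} .
\]
We have $\|\zeta(Y,v)\|_\psi\le C|v|$ and $\|r(Y,v)\|_\psi\le C|v|^2$. So for $|v|\le1/C$, with $T(v)=\E(S^\top v)^3/6$,
\begin{gather*}
\log\E e^\zeta=\E\zeta^2/2+\E\zeta^3/6+O(|v|^4),\\
\E\zeta^2=|v|^2+2v^\top a(v)+O(|v|^4),\qquad\E\zeta^3=6T(v)+O(|v|^4).
\end{gather*}
Here we used $\Sigma=I$, that is, $U=S$. Therefore
\begin{equation}\label{eq:bart}
g(v)=-v^\top a(v)-T(v)+O(|v|^4).
\end{equation}
The first two terms are Lipschitz with constant $C\rho^2$ on the ball of radius $\rho$. Hence \eqref{eq:hold} holds with $\sigma=1$, and $\DF=\OP(\eps)$.

Insert \eqref{eq:bart} into \eqref{eq:master}, where now $\bar U=X$. The two terms $X^\top a(X)$ cancel, and we are left with
\[
\frac{\DW}{2n}=-(\Pi X)^\top a(QX)-\{T(X)-T(QX)\}+\OP(\tau).
\]
The term in braces is $\OP(\tau)$ by Lemma~\ref{lem:gauss}(iii). By \eqref{eq:a} and \eqref{eq:coup},
\[
(\Pi X)^\top a(QX)=(\Pi N)^\top a(QN)+\OP(\delta^4).
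\]
The vectors $\Pi N$ and $QN$ are independent, and $|a(QN)|=\OP(\delta^2)$. So this term is $\OP(\tau)$ too, and $\DW=\OP(\eps+\eps^2)$.

\subsubsection{Lower bounds}

Regard $\R^d$ as a subspace of $\R^{d+1}$, and consider the curved normal family
\[
P_v=\mathcal N(m(v),I_{d+1}),\qquad m(v)=v+|v|^2e/4,\qquad e\in\{e_1,e_{d+1}\}.
\]
Here $\zeta(y,v)=y^\top m(v)$ and $\E\ell(Y,v)=-|m(v)|^2/2\le-|v|^2/4$. The model thus belongs to $\mathcal M_{\rm lik}$. Write the sample mean as $\bar Y=(X,X_{d+1})$. Up to a constant, $2\LL(v)/n=-|\bar Y-m(v)|^2$.

Let $e=e_1$ and $|X|\le1/2$. By the intermediate value theorem, the equation $t=|X-te_1|^2/4$ has a solution $t\in[0,|X|^2]$, and then $t\ge|X|^2/16$. Since $m(X-te_1)=X$ and $m$ is injective on $\Upsilon$, the point $X-te_1$ is the unique maximizer. Hence $\DF\ge\sqrt n|X|^2/16$, which proves the Fisher bound.

For the Wilks bound define
\[
J(P,y)=\min_{v\in\Upsilon\cap\operatorname{ran}P}\bigl\{|v-PX|^2+(y-|v|^2/4)^2\bigr\},\qquad z=y-|PX|^2/4,
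\]
where $y$ is $X_1$ or $X_{d+1}$. The choice $v=PX$ gives $J\le z^2$, so a minimizer $v$ is $\OP(\delta)$. For this minimizer,
\[
|z|\le\bigl|y-|v|^2/4\bigr|+\tfrac14(|v|+|PX|)|v-PX|\le\bigl\{J\,(1+\OP(\delta^2))\bigr\}^{1/2}.
\]
Since $z^2=\OP(n^{-1}+\delta^4)$ and $\delta\ge n^{-1/2}$, it follows that $J(P,y)=z^2+\OP(\delta\tau)$.

If $p\le d/2$, take $e=e_1$. Then
\[
\DW/n=J(Q,X_1)-X_1^2=-\tfrac14|QX|^2\bigl(2X_1-\tfrac14|QX|^2\bigr)+\OP(\delta\tau).
\]
If $p>d/2$, take $e=e_{d+1}$. Then $\DW/n=J(Q,X_{d+1})-J(I,X_{d+1})$, that is,
\[
\DW/n=\tfrac14|\Pi X|^2\bigl(2X_{d+1}-\tfrac14|X|^2-\tfrac14|QX|^2\bigr)+\OP(\delta\tau).
\]
In both cases the leading term is $\pm V_1(2y-V_2)$, where $y\sim\mathcal N(0,1/n)$ is independent of $(V_1,V_2)$, and $V_1,V_2\ge c\delta^2$ with probability at least $1-\alpha/3$. For $t\le1/2$, the decay of the normal density gives
\[
\PP\bigl(|2y-V_2|\le t(n^{-1/2}+V_2)\bigm|V_2\bigr)\le Ct .
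\]
So the leading term is at least $c\tau$ in absolute value with probability at least $1-2\alpha/3$. For small $\delta$ it dominates the remainder, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:dep}}

We choose the score so that its possible values are far apart. The gradient of $g$ can then be aligned with $\Pi X$ at each of them.

We first apply the Gilbert--Varshamov argument. Take a uniformly random subspace of $\mathbb F_2^d$ of dimension $\lfloor d/2\rfloor$. A fixed nonzero word belongs to it with probability at most $2^{-(d-1)/2}$, and the same holds for its dual. There are at most $2^{0.34d}$ words of weight at most $d/16$. For $d\ge32$, a union bound therefore gives a linear code such that both the code and its dual have minimum distance greater than $d/16$.

Write this code as a subset of $\{-1,1\}^d$, and let $\xi$ be uniform on it. By the bound on the dual distance, any $\lfloor d/16\rfloor\ge2$ coordinates of $\xi$ are independent symmetric signs. Thus $\xi$ is centered with identity covariance. For a unit vector $\gamma$ and $j\ge1$ we have
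\[
\E(\gamma^\top\xi)^{2j}\le(32j)^j .
\]
For $2j\le d/16$ this follows from Khintchine's inequality, and otherwise from $|\xi|^2=d$. These bounds imply $\log\E e^{u^\top\xi}\le C|u|^2$.

The support $\mathcal C$ of $X=\xi/\sqrt n$ consists of points $w$ with $|w|=\delta$ and $|\Pi w|=\lambda$, at mutual distance greater than $\delta/2$. Let $\chi$ be smooth, equal to one on $[0,1/8]$ and to zero on $[1/5,\infty)$. Put
\[
g(v)=\kappa\delta^2\sum_{w\in\mathcal C}\chi(|v-w|/\delta)\,\frac{(\Pi w)^\top v}{\lambda}.
\]
The summands have disjoint supports, contained in $\{4\delta/5\le|v|\le6\delta/5\}$. Hence $\|\nabla^jg\|\le C\kappa\delta^{3-j}$ for $j\le3$. For a small absolute constant $\kappa$, condition $\Hs3$ holds and $\|\nabla^2g\|\le1/12$. Also $g=0$ on $\{\theta=0\}$. Finally, $g(X)=\kappa\delta^2\lambda$ and $|\nabla g(X)|=\kappa\delta^2$. For $\delta\le1/2$, Lemma~\ref{lem:det} gives
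\[
\DW\ge2\kappa\sqrt p\,\eps+\kappa^2\eps^2/2 ,
\]
as claimed. \qed

\begin{thebibliography}{99}

\bibitem{AR} A.~Anastasiou and G.~Reinert. Bounds for the asymptotic distribution of the likelihood ratio. arXiv:1806.03666.

\bibitem{A} A.~Andresen. A note on critical dimensions in profile semiparametric estimation. arXiv:1410.4709, 2014.

\bibitem{AS} A.~Andresen and V.~Spokoiny. Critical dimension in profile semiparametric estimation. \emph{Electron. J. Stat.} 8, 2014. arXiv:1303.4640.

\bibitem{Bo} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 2020. arXiv:1905.13615.

\bibitem{CPZ} H.~Chardon, R.~Pathak and N.~Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

\bibitem{FV} V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{Advances in Neural Information Processing Systems} 31, 2018.

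\bibitem{He} Y.~He, B.~Meng, Z.~Zeng and G.~Xu. On the phase transition of Wilks' phenomenon. arXiv:2008.05974.

\bibitem{K} A.~Katsevich. Tight bounds on the Laplace approximation accuracy in high dimensions. arXiv:2305.17604, 2023.

\bibitem{NSSU} A.~Naumov, S.~Samsonov, V.~Spokoiny and V.~Ulyanov. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722, 2026.

\bibitem{Po} S.~Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16:356--366, 1988.

\bibitem{RW} W.~H.~Rogers and T.~J.~Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.} 6:506--514, 1978.

\bibitem{S12} V.~Spokoiny. Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40:2877--2909, 2012.

\bibitem{S24} V.~Spokoiny. Estimation in high-dimensional SLS models: finite sample expansions and sharp risk bounds. arXiv:2404.14227, version of December 2026.

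\end{thebibliography}
\end{document}
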